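# A Sharp Breakdown Threshold for Mapped Sieve Inference with Unbounded Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding and Zhou estimate a time-varying regression function on $[0,1]\times\mathbb R$ by least squares on a mapped sieve, and attach a bootstrap simultaneous confidence region. We ask how many mapped basis functions the tails of the covariate can support. For Legendre sieves and tails of order $\exp(-|x/\lambda(t)|^\beta)$ we find an explicit critical number $d^*\asymp(\log n)^{1+1/\beta}$, including its constant. Below $d^*$ the coverage tends to the nominal level, although the Gram matrix degenerates. Above $d^*$ it tends to zero. The threshold is set by the most volatile period when the time basis is small, and by the calmest period when it is large. We also find the exponent of the uniform error and the minimax rate over analytic and Gevrey classes. Discarding the most extreme observations restores coverage on the whole line. The results apply to nonlinear autoregressions, and the coverage results also apply to ordinary power series, where the Gaussian threshold is $\frac12\log n$.

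## 1 Introduction

Consider the time series regression
$$Y_i=m(t_i,X_i)+\epsilon_i,\qquad t_i=i/n,\quad 1\le i\le n,\tag{1.1}$$
where $X_i$ is unbounded and may equal $Y_{i-1}$. Ding and Zhou [11] map $\mathbb R$ onto a bounded interval and regress $Y_i$ on products of $c$ functions of time and $d$ functions of the mapped covariate. A multiplier bootstrap then gives a simultaneous confidence region (SCR) on $[0,1]\times\mathbb R$.

The mapping moves the tails of $X_i$ to the ends of the interval, where there are almost no data. As $d$ grows, the basis resolves finer and finer neighbourhoods of these ends. We determine when this starts to matter, and what then happens to the estimator and to the SCR.

### 1.1 Some related results

Uniform theory for series estimators usually bounds the eigenvalues of the population Gram matrix from below and requires the squared sup-norm of the basis to be $o(n)$ [3, 6]. The first condition is imposed in [11] on the limit of the sample Gram matrix. It fails for the covariates considered here (Remark 3.1), so our results do not contradict the theorems of [11]. The later paper [12] treats the identification of additive components. Chen and Christensen [6] handle unbounded covariates through trimming and weighted norms.

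In numerical analysis, Cohen, Davenport and Leviatan [9] give a sufficient sample size for the stability of least squares. Sampling rates on an interval are studied in [2, 19]. For Gaussian samples, the experiments in [10, 18] indicate that polynomial least squares needs a sample size at least exponential in the degree. For a design density that vanishes exponentially fast at a point, Gaïffas [13] obtains logarithmic minimax rates under Hölder smoothness. We know of no earlier sharp threshold for light-tailed designs.

Several ideas in the proofs are classical. The role of leverage goes back to Huber [14], and its effect on residual-based standard errors to Chesher and Jewitt [8]. Our threshold is a Mhaskar–Rakhmanov–Saff number [16, 17]. Mixing Green functions of nested intervals follows Buyarov and Rakhmanov [5], and Lemma A.2 constructs a fast decreasing polynomial in the spirit of Ivanov and Totik [15].

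### 1.2 Overview of our results and novelties

Take an autoregression with Gaussian noise of standard deviation $\sigma(t)$, and the algebraic mapping $x/\sqrt{x^2+s^2}$. The critical number is
$$d^*\sim\frac{\sigma_*}{\sqrt2\,s}(\log n)^{3/2},$$
where $\sigma_*=\max\sigma$ if $c\ll\log n$, and $\sigma_*=\min\sigma$ if $c\gg\log n$ is polylogarithmic. Suppose that the approximation bias is negligible and $d/d^*\to\tau$, and put $\tau_0=(2/3)^{3/2}\approx0.544$. There are three phases.

| Range | Uniform error | Limiting coverage |
|---|---|---|
| $0<\tau<\tau_0$ | $n^{-1/2+\frac34\tau^{2/3}+o(1)}\to0$ | nominal |
| $\tau_0<\tau<1$ | $n^{-1/2+\frac34\tau^{2/3}+o(1)}\to\infty$ | nominal |
| $1<\tau<\infty$ | the fit interpolates an observation | $0$ |

Our contributions are the following.

1. We locate the transition from nominal coverage to zero coverage (Theorem 4.1). Coverage survives throughout the middle phase, where the usual sup-norm condition on the orthonormalized basis fails.
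2. We find the exponent of the uniform error below the threshold (Theorem 3.1).
3. We find the minimax uniform rate for analytic and Gevrey functions, with the constant in its exponent. The mapped sieve estimator attains it (Theorem 3.2).
4. We show that trimming restores coverage on the whole line for polynomially many basis functions (Theorem 4.2).

Section 2 gives the assumptions. Sections 3 and 4 treat estimation and inference. Proofs are in Appendix A and auxiliary lemmas in Appendix B.

## 2 The model and assumptions

Write $Z_i=(t_i,X_i)$ and $L=\log n$. The letters $C$ and $a$ denote large and small positive constants that may change from line to line. The letter $\theta$ denotes an arbitrarily small fixed positive number, and $C_\theta$ may depend on it. We write $|\cdot|$ for Euclidean and Frobenius norms, and "whp" for "with probability tending to one". The model may depend on $n$, but the constants in the assumptions may not.

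**Assumption 2.1.** For some filtration $(\mathcal F_i)$, the covariate $X_i$ is $\mathcal F_{i-1}$-measurable and $\epsilon_i=\sigma(Z_i)\eta_i$, where $\eta_i$ is $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$. The $\eta_i$ have a fixed common law with mean zero, unit variance, a bounded density and a finite exponential moment. The function $\sigma$ is bounded away from zero and infinity.

**Assumption 2.2.** There are $\beta\ge1$ and a continuous $\lambda:[0,1]\to(0,\infty)$ such that the following hold.

(a) For every $\theta$ and all large $n$, the density $\pi_i$ of $X_i$ satisfies
$$C_\theta^{-1}e^{-(1+\theta)|x/\lambda(t_i)|^\beta}\le\pi_i(x)\le C_\theta e^{-(1-\theta)|x/\lambda(t_i)|^\beta}.$$

(b) The strong mixing coefficient of $(X_i)$ at lag $k$ is at most $Ce^{-ak}$.

(c) The joint density $\pi$ of $(X_1,\dots,X_n)$ is positive and locally Lipschitz, and $|\partial_i\log\pi|\le C(1+\max_j|x_j|)^{\beta-1}$.

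Part (c) is used only above the threshold. Put
$$\lambda_-=\min\lambda,\quad\lambda_+=\max\lambda,\quad\rho=L^{1/\beta},\quad\chi=\frac\beta{\beta+1},\quad\gamma=\frac1{\mathrm B(\beta/2,1/2)},$$
where $\mathrm B$ is the beta function. For $\beta=2$ we have $\gamma=1/2$.

**Example 2.1.** Let $X_{i+1}=Y_i=m(t_i,X_i)+\sigma(t_i)\eta_i$, with standard normal $\eta_i$, a continuous $\sigma>0$, and $X_1\sim N(0,\sigma(0)^2)$. If $m$ is bounded, then (a) holds with $\beta=2$ and $\lambda=\sqrt2\sigma$, and (b) follows from Doeblin's condition. The constants depend on $m$ only through a bound on $\|m\|_\infty$. If $m$ is also uniformly Lipschitz in $x$, then (c) holds. No contraction is required.

## 3 Sieve estimation on the whole line

### 3.1 The mapped sieve

Fix $s\in(0,\infty]$ and put
$$h(x)=\sqrt{1+x^2/s^2},\qquad u(x)=x/h(x).$$
For $s<\infty$, $u/s$ is the algebraic mapping of [11]. For $s=\infty$, $u(x)=x$. Let $\omega$ be either $1$ or $\sqrt{u'}=h^{-3/2}$; both normalizations occur in [11]. The Legendre sieve is
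$$V_{c,d}=\{\omega(x)P(t,u(x)):\ P\text{ a polynomial},\ \deg_tP<c,\ \deg_uP<d\}.$$
We assume $p=cd\le n$. Let $\mathbf b$ be a basis, $W$ the design matrix, $H$ the hat matrix, $\hat m$ the least squares estimator and $\hat\epsilon_i$ the residuals. The matrix $W^\top W$ is almost surely invertible under (c), because its determinant is a nonzero analytic function of the covariates.

The standard error of $\hat m(z)$ is measured by $\mathsf k(z)/\sqrt n$, where
$$\mathsf k(z)=\sup\Big\{|f(z)|:\ f\in V_{c,d},\ n^{-1}\sum_iEf(Z_i)^2\le1\Big\}.$$
We assume undersmoothing: for some $\kappa_0>0$ and $f_n\in V_{c,d}$,
$$|m-f_n|\le Cn^{-1/2-\kappa_0}\,\mathsf k\quad\text{on }[0,1]\times\mathbb R.\tag{3.1}$$
Since $\mathsf k\ge\omega$, it suffices that $\|(m-f_n)/\omega\|_\infty=O(n^{-1/2-\kappa_0})$. For $\omega=1$ this is the condition used for inference in [11].

**Assumption 3.1.** We have $c\le L^C$, and one of the following holds:

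- (T1) $c/L\to0$, in which case $\lambda_*=\lambda_+$;
- (T2) $c/L\to\infty$, in which case $\lambda_*=\lambda_-$;
- (T3) $\lambda$ is constant, in which case $\lambda_*=\lambda$.

For a number $\lambda>0$ define
$$d^*(\lambda)=\gamma\,\log n\,\sqrt{1+\lambda^2(\log n)^{2/\beta}/s^2},\qquad d^*=d^*(\lambda_*),\tag{3.2}$$
and, for $s<\infty$,
$$\Psi(\lambda,d)=(1+1/\beta)\,\gamma^{1-\chi}(sd/\lambda)^\chi.$$

### 3.2 Uniform error and minimax rate

**Theorem 3.1.** Let $s<\infty$. Suppose that Assumptions 2.1, 2.2 and 3.1 and (3.1) hold, and that $d/d^*\to\tau\in(0,1)$. Then
$$\|\hat m-m\|_\infty=n^{-1/2+(1+1/\beta)\gamma\tau^\chi+o_P(1)}.$$

**Remark 3.1.** For the normalized Legendre basis, $\sup|\mathbf b|\le Cp$. The smallest eigenvalue of $E(n^{-1}W^\top W)$ is at most $\sup|\mathbf b|^2/\sup\mathsf k^2$. By Lemma A.4, it is therefore at most $\exp(-ad^\chi)$ in the regimes of that lemma.

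For $A,A_0,\mu>0$, and with $V_{0,0}=\{0\}$, define
$$\mathcal G=\Big\{m:\ \inf_{f\in V_{k,k}}\|(m-f)/\omega\|_\infty\le A_0e^{-Ak^\mu}\text{ for all }k\ge0\Big\}.$$
The case $\mu=1$ corresponds to analyticity of $m/\omega$ in $(t,u)$, and $\mu<1$ to Gevrey smoothness.

**Theorem 3.2.** Let $s<\infty$ and $\mu>\chi$. Consider either Example 2.1, or (1.1) under Assumptions 2.1 and 2.2(a,b) with standard normal $\eta_i$ that are independent of covariates whose law does not depend on $m$. Put
$$k_n=(L/2A)^{1/\mu},\qquad r_n^\pm=n^{-1/2}\exp\{(1\pm\theta)\Psi(\lambda_-,k_n)\}.$$
For every $\theta\in(0,1)$, the estimator with $c=d=\lceil(1+\theta/2)k_n\rceil$ satisfies
$$\sup_{m\in\mathcal G}P(\|\hat m-m\|_\infty>r_n^+)\to0.$$
Moreover, with the infimum taken over all estimators,
$$\liminf_n\inf_{\tilde m}\sup_{m\in\mathcal G}P(\|\tilde m-m\|_\infty>r_n^-)\ge1/2.$$

For analytic functions in Example 2.1, the minimax rate is thus
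$$n^{-1/2}\exp\Big\{\Big(\frac32+o(1)\Big)\Big(\frac{s\log n}{4A\min\sigma}\Big)^{2/3}\Big\}.$$
In particular, no estimator attains $n^{-1/2}$ times a power of $\log n$ on the whole line.

## 4 Simultaneous inference

### 4.1 The multiplier bootstrap

Put $\ell_z(z')=\mathbf b(z)^\top(W^\top W)^{-1}\mathbf b(z')$. Take a block length $b\asymp n^\nu$ with $0<\nu<1/2$; the choice recommended in [11] is $\nu=1/3$. With $B_i=\{i,\dots,i+b\}$ and independent standard normal multipliers $\mathsf R_i$, let
$$T^*(z)=\Big(\frac n{(n-b)b}\Big)^{1/2}\sum_{i=1}^{n-b}\mathsf R_i\sum_{j\in B_i}\ell_z(t_i,X_j)\,\hat\epsilon_j.\tag{4.1}$$
Conditionally on the data, let $\hat v(z)$ be the standard deviation of $T^*(z)$, and let $\hat c_\alpha$ be the $(1-\alpha)$-quantile of $\sup_z|T^*(z)|/\hat v(z)$. The coverage of the SCR is
$$\mathrm{cov}_n=P\{|\hat m(z)-m(z)|\le\hat c_\alpha\hat v(z)\text{ for all }z\in[0,1]\times\mathbb R\}.$$
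This is Algorithm 1 of [11] without its grid and Monte Carlo approximations. We call it the *frozen* version, since the time argument is constant within a block. The *aligned* version uses $\ell_z(t_j,X_j)$ in (4.1). The two coincide when $c=1$.

### 4.2 The coverage transition

**Theorem 4.1.** Let $s\in(0,\infty]$ and $\alpha,\kappa\in(0,1)$. Suppose that Assumptions 2.1, 2.2 and 3.1 and (3.1) hold.

(1) If $d\le(1-\kappa)d^*$, then $\max_jH_{jj}\to0$ in probability, and $\mathrm{cov}_n\to1-\alpha$ for both versions.

(2) If $d\ge(1+\kappa)d^*$, there is a random index $J$ with $H_{JJ}\to1$ in probability and
$$\hat m(Z_J)-m(Z_J)=\epsilon_J+o_P(1).$$
For the aligned version, $\mathrm{cov}_n\to0$. The same holds for the frozen version if $d=O(d^*)$.

Above the threshold the fit passes almost exactly through one extreme observation. The residual there nearly vanishes, so the region becomes very narrow at a point where the error is a whole innovation. The failure occurs at an observed covariate value, and it occurs even when $m=0$.

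**Theorem 4.2.** Suppose that Assumptions 2.1 and 2.2(a,b) and (3.1) hold. Let $1\le K_n\le(1-\kappa)\lambda_-\rho$ be deterministic, for example $K_n=\log\log n$. Fit $\hat m$ using only the observations with $|X_i|\le K_n$, and set the other residuals to zero. There is $\kappa_1=\kappa_1(\kappa,\kappa_0,\nu)>0$ such that, if $cd\le n^{\kappa_1}$, then $\mathrm{cov}_n\to1-\alpha$ for both versions.

The coverage in Theorem 4.2 is still over all of $[0,1]\times\mathbb R$. Beyond $K_n$ the region extrapolates under (3.1), and it can be very wide.

**Remark 4.1.** We do not treat the window $d\sim d^*$, other bases or mappings, or the frozen version with $c\ge2$ and $d/d^*\to\infty$. When $c\asymp L$ and $\lambda$ is not constant, the proof gives part (1) with $d^*(\lambda_-)$ and part (2) with $d^*(\lambda_+)$, and leaves a gap between them.

## Appendix A. Technical proofs

### A.1 Weighted polynomials

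For $r>0$ let $g_r(x)=\operatorname{arcosh}\max\{1,|u(x)|/u(r)\}$. For $x>r$, direct calculation gives
$$\sinh g_r(x)=\frac{\sqrt{x^2-r^2}}{r\,h(x)},\quad-\partial_rg_r(x)=\frac x{r\,h(r)\sqrt{x^2-r^2}},\quad\partial_xg_r(x)=\frac{h(r)}{h(x)^2\sqrt{x^2-r^2}}.\tag{A.1}$$
The Chebyshev polynomial $T_k$ satisfies $|T_k(u(x)/u(r))|\le e^{kg_r(x)}$ for all $x$. For $|x|\ge r$ it is at least half of this bound in absolute value. For numbers $\lambda,R>0$ put
$$Q_\lambda(x)=\tfrac12|x/\lambda|^\beta,\quad D_\lambda(r)=\gamma(r/\lambda)^\beta h(r),\quad G_{\lambda,R}(x)=\int_0^Rg_r(x)\,dD_\lambda(r).$$
Note that $D_\lambda(\lambda\rho)=d^*(\lambda)$. We drop subscripts when they are clear.

**Lemma A.1.**

(1) $G=Q$ on $[-R,R]$ and $G\le Q$ everywhere. For $|x|\ge(1+\kappa)R$ we have $G\le(1-a)Q$, where $a=a(\kappa,\beta)>0$.

(2) If $\deg P\le k$ and $|P(u(x))|\le e^{(1+\theta)Q(x)}$ on $[-R,R]$, then for all $x$,
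$$|P(u(x))|\le\exp\{(1+\theta)G(x)+(k-D(R))_+\,g_R(x)\}.$$

(3) If $s<\infty$ and $D(R)=d\to\infty$, then $\sup G\sim\Psi(\lambda,d)$, uniformly for $\lambda$ in compact subsets of $(0,\infty)$.

(4) For $1\le k\le N$ let $r_k=kR/N$ and $d_k=\lfloor D(r_k)-D(r_{k-1})\rfloor$. Then $\tilde G=\sum_kd_kg_{r_k}\le G$. As first $R\to\infty$ and then $N\to\infty$, we have $\tilde G(R)/Q(R)\to1$, and also $\tilde G(R^2)/\sup G\to1$ if $s<\infty$.

*Proof.* (1) Let $0\le R_0<x$. Integration by parts, (A.1) and the monotonicity of $h$ give
$$\int_{R_0}^xg_r(x)\,dD(r)=\int_{R_0}^x\frac{\{D(r)-D(R_0)\}\,x\,dr}{r\,h(r)\sqrt{x^2-r^2}}\ge\gamma\Big(\frac x\lambda\Big)^\beta\int_{R_0/x}^1\frac{v^\beta-(R_0/x)^\beta}{v\sqrt{1-v^2}}\,dv.$$
For $R_0=0$ equality holds and the right side is $Q(x)$. For $R_0=R$ the left side is $Q(x)-G(x)$.

(2) Let $\mathbf g_r$ be the Green function of $\mathbb C\setminus[-u(r),u(r)]$ with pole at infinity, so that $\mathbf g_r\circ u=g_r$. The function
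$$\log|P|-(1+\theta)\int_0^R\mathbf g_r\,dD(r)-(k-D(R))_+\mathbf g_R$$
is subharmonic off $[-u(R),u(R)]$ and bounded above at infinity. By (1) it is nonpositive on that interval. The maximum principle gives the claim.

(3) We have $g_r(\infty)=\operatorname{arsinh}(s/r)$. Integration by parts gives
$$\sup G=\gamma(R/\lambda)^\beta\{1/\beta+h(R)\operatorname{arsinh}(s/R)\}.$$
The expression in braces tends to $1+1/\beta$, and $(R/\lambda)^{\beta+1}\sim sd/(\gamma\lambda)$.

(4) The inequality holds because $g_r$ decreases in $r$. If $s<\infty$, then as $R\to\infty$,
$$D(vR)/D(R)\to v^{\beta+1},\quad h(R)g_{vR}(R)\to\sqrt{v^{-2}-1},\quad h(R)g_{vR}(R^2)\to1/v.$$
If $s=\infty$, then $D(vR)/D(R)=v^\beta$ and $g_{vR}(R)=\operatorname{arcosh}(1/v)$. After division by $\gamma(R/\lambda)^\beta$, the quantities $\tilde G(R)$ and $\tilde G(R^2)$ therefore converge to lower Riemann–Stieltjes sums for
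$$\int_0^1\sqrt{v^{-2}-1}\,dv^{\beta+1}=\int_0^1\operatorname{arcosh}(1/v)\,dv^\beta=\frac1{2\gamma},\qquad\int_0^1v^{-1}dv^{\beta+1}=1+\frac1\beta.$$
The integrands are monotone, so these sums converge to the integrals. ∎

Given numbers $v_k\in(0,1]$ and integers $d_k\ge0$, define
$$\Phi_R(x)=\prod_ke^{-d_kg_{v_kR}(R)}\,T_{d_k}\Big(\frac{u(x)}{u(v_kR)}\Big).\tag{A.2}$$
For every $R>0$ this is a polynomial in $u(x)$, and $|\Phi_R|\le1$ on $[-R,R]$.

**Lemma A.2.** Fix $\lambda,\kappa>0$. There is $a_1>0$ such that, for large $n$, one can choose $v_k\ge a$ and $d_k$ with $\sum d_k\le(1+\kappa)d^*(\lambda)$ and the following properties. For all $R>0$, $|\Phi_R(\pm R)|\ge L^{-C}$. For all $0<R\le\lambda\rho$,
$$\Phi_R(\pm wR)^2\le\exp\{-L(1-w^\beta)-a_1L(1-w)^{2/3}\},\qquad0\le w\le1-L^{-5/4}.$$

*Proof.* We have $\Phi_R(\pm wR)^2\le e^{-\mathcal E}$, where $\mathcal E=2\sum_kd_k\{g_{v_kR}(R)-g_{v_kR}(wR)\}$. By (A.1),
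$$g_{vR}(R)-g_{vR}(wR)=\int_{\max(v,w)}^1\frac{h(vR)\,dy}{h(yR)^2\sqrt{y^2-v^2}}.$$
This is nonnegative and nonincreasing in $R$. So we may take $R=\lambda\rho$, where $2Q(R)=L$. We use two families of factors.

The first family has $v_k=1-2^{-k}$ and $d_k=\lfloor a2^{-k/6}d^*(\lambda)\rfloor$, for $1\le k\le\lceil\frac54\log_2L\rceil$. For small $a$ its total degree is at most $\kappa d^*(\lambda)$. Given $w$, choose $k$ with $2^{-k}\le1-w\le2^{1-k}$. Then $g_{v_kR}(wR)=0$, and $g_{v_kR}(R)\ge2^{-k/2}/(2h(R))$ by (A.1). Since $d^*(\lambda)=\gamma Lh(R)$, this family contributes at least $2a_1L(1-w)^{2/3}$ to $\mathcal E$, for some $a_1>0$.

Choose $\Delta_0>0$ with $\beta\Delta\le a_1\Delta^{2/3}$ for $\Delta\le\Delta_0$. Since $1-w^\beta\le\beta(1-w)$, the claim follows for $1-w\le\Delta_0$.

The second family is that of Lemma A.1(4), of total degree at most $d^*(\lambda)$. For a large fixed $N$ it contributes at least
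$$2\tilde G(R)-2Q(wR)\ge L(1-w^\beta)-a_1\Delta_0^{2/3}L.$$
This proves the claim for $1-w>\Delta_0$. Finally, there are $O(\log L)$ factors, and each has modulus at least $1/2$ at $\pm R$. ∎

### A.2 The size of the basis

A *staircase* is a set $\mathcal D=\bigcup_kI_k\times\{|x|\le K_k\}$. Here the $I_k$ are the closed intervals of a fixed finite partition of $[0,1]$, and $K_k\in[1,\infty]$ may depend on $n$. Let $\psi$ be a basis of $V_{c,d}$ that is orthonormal for
$$\|f\|_{\mathcal D}^2=n^{-1}\sum_iE[f(Z_i)^2;Z_i\in\mathcal D].$$
Then $|\psi(z)|=\sup\{|f(z)|:\|f\|_{\mathcal D}\le1\}\ge\mathsf k(z)$, with equality if $\mathcal D=[0,1]\times\mathbb R$.

**Lemma A.3.** If $c^2=o(n)$, then $|\psi(t,x)|\le C_\theta\,p\,\omega(x)e^{(1+\theta)Q_{\lambda(t)}(x)}$ on $\mathcal D$.

*Proof.* Place $(t,x)$ in a rectangle $I\times I'\subset\mathcal D$, with $|I'|=1$ and $|I|$ a small constant depending on $\theta$. On this rectangle, Assumption 2.2(a) and the continuity of $\lambda$ give
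$$\omega^2\pi_i\ge C_\theta^{-1}e^{-2(1+\theta)Q_{\lambda(t)}(x)}.$$
Let $f=\omega P$, and let $S$ be the maximum of $|P|$ on the rectangle. The derivative $u'$ varies by a bounded factor on $I'$. Markov's inequality (Lemma B.2) thus gives $|P|\ge S/2$ on a subrectangle with sides $|I|/(8c^2)$ and $a/d^2$. Its time side contains at least $n|I|/(16c^2)$ of the $t_i$. Hence $\|f\|_{\mathcal D}^2\ge C_\theta^{-1}p^{-2}S^2e^{-2(1+\theta)Q_{\lambda(t)}(x)}$. ∎

**Lemma A.4.** Let $s<\infty$, $d\to\infty$, $c^2=o(n)$ and $\log c=o(d^\chi)$. Then $\log\sup\mathsf k$ and $\log\sup(\mathsf k/\omega)$ are both asymptotic to $\Psi(\lambda_+,d)$ if $c=o(d^\chi)$. They are both asymptotic to $\Psi(\lambda_-,d)$ if $c/d^\chi\to\infty$ or $\lambda$ is constant.

*Proof.* Lemmas A.3 and A.1(2,3) give, uniformly in $t$,
$$\log\sup_x(\mathsf k/\omega)(t,x)\le(1+o(1))\Psi(\lambda(t),d).$$
This gives the upper bound with $\lambda_-$. If $c=o(d^\chi)$, use the display on a small fixed interval near a maximizer of $\lambda$. By Lemma B.2 the bound extends to all $t$ at the cost of a factor $C_\theta^c=e^{o(d^\chi)}$. This gives the upper bound with $\lambda_+$.

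For the lower bounds, take $\lambda'>0$ and $R$ with $D_{\lambda'}(R)=d-1$. Let $P=\prod_kT_{d_k}(u/u(r_k))$, with $r_k,d_k$ from Lemma A.1(4) and $N$ large. Then
$$|P|\le e^{Q_{\lambda'}},\qquad\sup|P|\le e^{Cd^\chi},\qquad\log|\omega P|(R^2)\ge(1-\theta)\Psi(\lambda',d).$$
If $\lambda'>\lambda_+$, then $\omega P$ has bounded norm by Assumption 2.2(a). If $\lambda'>\lambda_-=\lambda(t_0)$ and $c/d^\chi\to\infty$, multiply $\omega P$ by $\{1-(t-t_0)^2\}^{\lfloor(c-1)/2\rfloor}$. Outside a small neighbourhood of $t_0$ this factor is at most $e^{-ac}$, so the product again has bounded norm. Let $\lambda'$ decrease to $\lambda_+$ or $\lambda_-$, respectively. ∎

### A.3 Bootstrap validity without an eigenvalue condition

Put $\sigma_j=\sigma(Z_j)$, $\psi_j=\psi(Z_j)1\{Z_j\in\mathcal D\}$, and
$$\hat\Pi=n^{-1}\sum_j\psi_j\psi_j^\top,\qquad\Omega=n^{-1}\sum_jE\sigma_j^2\psi_j\psi_j^\top,\qquad\bar\psi_j=\sup_{t\in[0,1],\,|t-t_j|\le1/L}|\psi(t,X_j)|.$$
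Then $E\hat\Pi=I$, and the eigenvalues of $\Omega$ are bounded away from zero and infinity. By Markov's inequality,
$$|\psi(t_i,X_j)-\psi(Z_j)|\le2c^2L(b/n)\,\bar\psi_j,\qquad j\in B_i.\tag{A.3}$$
For some $\kappa>0$ and $P_n\ge\max(p,L)$, consider the conditions
$$\max_jE[|\psi_j|^2;\,|\psi_j|^2>n^{1-\kappa}]\le n^{-\kappa},\tag{A.4}$$
$$\max_jE[\bar\psi_j^2;\,Z_j\in\mathcal D]\le P_n.\tag{A.5}$$
Call a quantity *negligible* if it is $O_P(P_n^Cn^{-a})$, with exponents $C,a>0$ that depend only on $\kappa,\kappa_0,\nu$.

**Lemma A.5.** Under (A.4), $\max_j|\psi_j|^2\le n^{1-\kappa/2}$ whp. Moreover, $\hat\Pi-I$ and $n^{-1}\sum_j\sigma_j^2\psi_j\psi_j^\top-\Omega$ are negligible.

*Proof.* By (A.4) and a union bound, the first claim fails with probability at most $n^{-\kappa/2}$. Set $\psi_j$ to zero when it exceeds this bound. This changes the two means by $O(n^{-\kappa})$. The truncated vectors satisfy
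$$n^{-2}\sum_jE|\psi_j|^4\le pn^{-\kappa/2},\tag{A.6}$$
and Lemma B.1, applied entrywise, finishes the proof. ∎

**Proposition A.6.** Let $\mathcal D=[0,1]\times\{|x|\le K\}$ with $K\le\infty$, and fit on the observations in $\mathcal D$. Assume (3.1), (A.4) and (A.5). There is $\kappa_2=\kappa_2(\kappa,\kappa_0,\nu)>0$ such that, if $P_n\le n^{\kappa_2}$, then $\max_jH_{jj}\to0$ in probability and $\mathrm{cov}_n\to1-\alpha$ for both versions. Moreover,
$$\mathcal R(z)=\sqrt n\,|\hat m(z)-m(z)|/|\psi(z)|$$
satisfies $\sup_z\mathcal R(z)=O_P(\sqrt p)$, and $1/\mathcal R(z_n)=O_P(1)$ for every deterministic sequence $z_n$.

*Proof.* The claim on leverages follows from Lemma A.5. We use the truncated vectors from its proof. They are predictable and agree with the original ones whp. Put $e_j=(m-f_n)(Z_j)$. For discarded observations, set $e_j$ and $\epsilon_j$ to zero.

**Step one: linearization.** By (3.1), $E|e|^2\le Cpn^{-2\kappa_0}$. Let $S=n^{-1/2}\sum_j\psi_j\epsilon_j$, so that $E|S|^2\le Cp$. We have
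$$\sqrt n(\hat m-m)=\psi^\top\hat\Pi^{-1}\Big(S+n^{-1/2}\sum_j\psi_je_j\Big)-\sqrt n(m-f_n),$$
and $|n^{-1/2}\sum_j\psi_je_j|\le\|\hat\Pi\|_{\rm op}^{1/2}|e|$. Therefore
$$\sup_z|\sqrt n(\hat m-m)(z)-\psi(z)^\top S|/|\psi(z)|\quad\text{is negligible.}\tag{A.7}$$
Also $|\hat\epsilon-\epsilon|\le|e|+|H\epsilon|=O_P(\sqrt p)$.

**Step two: Gaussian approximation.** Let $\zeta$ be a standard Gaussian vector in $\mathbb R^p$, independent of the data. Put
$$\mathcal N(y)=\sup_z|\psi(z)^\top y|/|\Omega^{1/2}\psi(z)|\le C|y|.$$
By Lemma B.3, the distribution function of $\mathcal N(\Omega^{1/2}\zeta)$ is $C\sqrt p$-Lipschitz. For small $\kappa_2$, negligible perturbations therefore do not affect convergence to it in Kolmogorov distance.

Let $\Gamma_k=n^{-1}\sum_{j\le k}\sigma_j^2\psi_j\psi_j^\top$. Choose a negligible constant $\delta$ with $\|\Gamma_n-\Omega\|_{\rm op}\le\delta$ whp, and let $\Sigma=\Omega+\delta I$. Stop the martingale just before $\Gamma_k\le\Sigma$ first fails. This rule is predictable, and whp it changes nothing.

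For a smooth $F$, telescope the expressions
$$EF\Big(n^{-1/2}\sum_{j\le k}\psi_j\epsilon_j+(\Sigma-\Gamma_k)^{1/2}\zeta\Big),\qquad0\le k\le n.$$
Given $\mathcal F_{k-1}$, step $k$ replaces a Gaussian increment by one with the same mean and covariance. Taylor's formula gives
$$|EF(S+(\Sigma-\Gamma_n)^{1/2}\zeta)-EF(\Sigma^{1/2}\zeta)|\le C\|D^3F\|_\infty\,p\,n^{-\kappa/4}.$$
Take $F$ to be $1\{\mathcal N\le y\}$ convolved with $N(0,n^{-\kappa/12}I)$. Then $\|D^3F\|_\infty\le Cn^{\kappa/8}$, and all the added Gaussian terms are negligible. So the Kolmogorov distance between $\mathcal N(S)$ and $\mathcal N(\Omega^{1/2}\zeta)$ tends to zero. The same argument applies with the supremum restricted to one point $z_n$. Together with (A.7), this proves the claims about $\mathcal R$.

**Step three: block sums.** Partition the indices into consecutive blocks $B$ of length $b+1$, the last possibly shorter, and put $A_B=n^{-1}\sum_{j\in B}|\psi_j|^2$. By (A.5), (A.6) and Lemma B.1,
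$$\sum_BEA_B^2\le CP_np\,b/n+CLpn^{-\kappa/2}+n^{-1}.$$
Thus $\max_BA_B$ is negligible. Apply the Burkholder–Rosenthal maximal inequality of order four to each coordinate on each block. It shows that
$$S_*=\max_{|I|\le b+1}\Big|n^{-1/2}\sum_{j\in I}\psi_j\epsilon_j\Big|$$
is negligible, where $I$ ranges over intervals.

**Step four: the bootstrap covariance.** Let $\mathsf A$ be the matrix with columns $\{(n-b)b\}^{-1/2}\sum_{j\in B_i}\psi_j\epsilon_j$. The terms of $\mathsf A\mathsf A^\top$ with equal indices sum to $n^{-1}\sum_jw_j\psi_j\psi_j^\top\epsilon_j^2$. The weights $w_j$ are bounded, and equal $1+O(1/b+b/n)$ for all but $2b$ indices. Those indices contribute $O_P(bP_n/n)$. By (A.6), replacing $\epsilon_j^2$ by $\sigma_j^2$ changes the sum by a negligible martingale. So these terms equal $\Omega$ up to a negligible error.

The other terms form the martingale $n^{-1/2}\sum_k\mathbf v_k\psi_k^\top\epsilon_k$ and its transpose, where
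$$\mathbf v_k=\frac n{(n-b)b}\sum_{i:\,k\in B_i}n^{-1/2}\sum_{i\le j<k}\psi_j\epsilon_j,\qquad|\mathbf v_k|\le CS_*.$$
Its predictable variation is at most $CS_*^2\operatorname{tr}\hat\Pi$. By Lenglart's inequality it is negligible.

Next we use the Cauchy–Schwarz inequality within blocks. Replacing $\epsilon$ by $\hat\epsilon$ changes $\mathsf A$ by a matrix of squared norm at most $C|\hat\epsilon-\epsilon|^2\max_BA_B$. By (A.3) and (A.5), freezing time changes it by a matrix of squared norm $O_P(c^4L^2P_nb^2/n)$. Both are negligible. Hence, for either version, the resulting matrix $\hat\Omega=\hat{\mathsf A}\hat{\mathsf A}^\top$ differs negligibly from $\Omega$.

**Step five: conclusion.** Conditionally on the data, $\sqrt nT^*$ has the law of $\psi^\top\hat\Gamma\zeta$, and $\sqrt n\hat v=|\hat\Gamma\psi|$, where $\hat\Gamma=(\hat\Pi^{-1}\hat\Omega\hat\Pi^{-1})^{1/2}$. The difference $\hat\Gamma-\Omega^{1/2}$ is negligible. So $\sup|\hat m-m|/\hat v$ and its bootstrap counterpart differ negligibly from $\mathcal N(S)$ and $\mathcal N(\Omega^{1/2}\zeta)$, respectively. By Step two, $\hat c_\alpha$ lies whp between the $(1-\alpha\pm\theta)$-quantiles of $\mathcal N(\Omega^{1/2}\zeta)$, and $\mathrm{cov}_n\to1-\alpha$. ∎

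### A.4 Proofs of Theorems 4.1(1), 4.2, 3.1 and 3.2

**Proof of Theorem 4.1(1).** Take $\mathcal D=[0,1]\times\mathbb R$. Suppose first that $d\le(1-\kappa)d^*(\lambda_-)$, with any $c\le L^C$. For a small $\kappa'>0$ and every $t$, the radius $R=(1-\kappa')\lambda(t)\rho$ satisfies
$$D_{\lambda(t)}(R)\ge(1-\kappa')^{\beta+1}d^*(\lambda(t))\ge d.$$
Lemmas A.3 and A.1(1,2) give $a_2\in(0,1)$, depending only on $\kappa$ and $\beta$, such that
$$|\psi(t,x)|^2\le C_\theta p^2\exp\{(1+\theta)\varphi(|x/\lambda(t)|^\beta)\},\qquad\varphi(q)=q-a_2\{q-(1-a_2)L\}_+.$$
The function $\varphi$ is increasing and concave, with $\varphi(0)=0$. Put $q_j=|X_j/\lambda(t_j)|^\beta$. For every $\theta$ and large $n$, it follows that
$$\bar\psi_j^2\le n^\theta e^{(1+\theta)\varphi(q_j)},\qquad Ee^{(1-\theta)q_j}\le C_\theta.\tag{A.8}$$

Under (T1), the same pointwise bound holds on a small fixed interval of times near a maximizer of $\lambda$. By Lemma B.2 it extends to all times at the cost of a factor $C_\theta^c=n^{o(1)}$. So (A.8) holds with $q_j=|X_j/\lambda_+|^\beta$.

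For $2\theta\le a_2$, we have
$$(1+\theta)\varphi(q)-(1-\theta)q\le2\theta q-a_2\{q-(1-a_2)L\}_+.$$
The right side is at most $2\theta L$ for all $q$. It is at most $(2\theta-a_2^2/2)L$ for $q\ge(1-a_2/2)L$. Thus, uniformly in $j$,
$$E\bar\psi_j^2\le n^{o(1)},\qquad E[\bar\psi_j^2;\,q_j\ge(1-a_2/2)L]\le n^{-a_2^2/2+o(1)}.$$
On the event $q_j<(1-a_2/2)L$ we have $\bar\psi_j^2\le n^{1-a_2/2+o(1)}$. So (A.4) holds with exponent $a_2^2/4$, and (A.5) holds with $P_n=n^{o(1)}$. Proposition A.6 applies. ∎

**Proof of Theorem 4.2.** Take $\mathcal D=[0,1]\times[-K_n,K_n]$. If $Z_j\in\mathcal D$, then $q_j=|X_j/\lambda(t_j)|^\beta\le(1-\kappa)L$, and Lemma A.3 gives $\bar\psi_j^2\le C_\theta p^2e^{(1+\theta)q_j}$. For small $\kappa_1$ and $\theta$, this is at most $n^{1-\kappa/2}$, and its expectation on $\{Z_j\in\mathcal D\}$ is at most $C_\theta p^2n^{2\theta}\le n^{3\kappa_1}$. Proposition A.6 applies. ∎

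**Proof of Theorem 3.1.** We have just verified the hypotheses of Proposition A.6 in this case. Choosing $z_n$ with $\mathsf k(z_n)\ge\frac12\sup\mathsf k$, we obtain
$$\sqrt n\|\hat m-m\|_\infty=n^{o_P(1)}\sup\mathsf k.$$
Since $d^\chi\asymp L$, Lemma A.4 gives $\log\sup\mathsf k\sim\Psi(\lambda_*,d)\sim(1+1/\beta)\gamma\tau^\chi L$. ∎

**Proof of Theorem 3.2.** For the upper bound, consider any sequence of functions in $\mathcal G$. The choice of $c=d$ gives (3.1). Also $d=o(d^*(\lambda_-))$, because $\mu>\chi$. The first case in the proof of Theorem 4.1(1) and Proposition A.6 give
$$\|\hat m-m\|_\infty=O_P(d\,n^{-1/2}\sup\mathsf k).$$
Lemma A.4 with $c/d^\chi\to\infty$ completes the upper bound.

For the lower bound, let $k=\lfloor(1-\theta/2)k_n\rfloor$, and compute $\mathsf k$ for $V_{k,k}$ under $m=0$. Choose $f\in V_{k,k}$ with $n^{-1}\sum_iEf(Z_i)^2=1$ and $\|f\|_\infty\ge\frac12\sup\mathsf k$. Put $m_1=f/(k\sqrt n)$. Since $k^\chi=o(L)$, Lemma A.4 gives, for large $n$,
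$$\|m_1\|_\infty>2r_n^-,\qquad\|m_1/\omega\|_\infty\le n^{-1/2+o(1)}\le A_0e^{-Ak^\mu}.$$
Hence $m_1\in\mathcal G$. In both models, the Kullback–Leibler divergence of the law under $0$ from the law under $m_1$ is
$$\sum_iE_0\frac{m_1(Z_i)^2}{2\sigma_i^2}\le Ck^{-2}\to0.$$
Le Cam's two-point argument finishes the proof. ∎

### A.5 Proof of Theorem 4.1(2)

Choose $\lambda'>\lambda_*$ and $\kappa'>0$ with $(1+\kappa')d^*(\lambda')\le d-1$ for large $n$. We also choose a polynomial $\xi$, positive on $[0,1]$, with $\max\lambda/\xi=1$.

- Under (T1) or (T3), and whenever $d\ge L^3$, take $\xi\equiv\lambda_+$.
- Otherwise (T2) holds. Take a multiple of a close polynomial approximation to $\lambda(t)^2$. Then $\lambda/\xi$ is maximal only where $\lambda$ is close to $\lambda_-$, so we may assume that $\xi<\lambda'$ on the set $\{\xi=\lambda\}$.

Put
$$U_i=|X_i|/\xi(t_i),\quad M=U_J=\max_iU_i,\quad w_i=U_i/M,\quad q_i=|X_i/\lambda(t_i)|^\beta\ge U_i^\beta.$$

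**Step one: the extreme observation.** Assumption 2.2(a) gives
$$\max_iq_i\le(1+o_P(1))L,\qquad\sum_ie^{q_i}\le n^{1+o_P(1)}.\tag{A.9}$$
For the second bound, write $e^{q_i}\le e^{\theta\max_jq_j}e^{(1-\theta)q_i}$.

Define $y_n$ by $\sum_iP(U_i>y_n)=L^2$. Applying (a) near a point where $\xi=\lambda$ gives $y_n\ge(1-o(1))\rho$. By Lemma B.1 the number of exceedances of $y_n$ has variance $O(L^3)$, so $M>y_n$ whp. Thus $M/\rho\to1$ and $\lambda(t_J)/\xi(t_J)\to1$ in probability.

The variable $\eta_i$ is independent of $U_i$ and has a bounded density. Hence
$$P(\exists i:\ U_i>y_n,\ |\epsilon_i|\le L^{-3})\le C/L.$$
We conclude that
$$|\epsilon_J|>L^{-3}\quad\text{whp}.\tag{A.10}$$

**Step two: spacings.** Let $M_i=\max_{j\ne i}U_j$. Condition on the covariates other than $X_i$, and suppose that $M_i\le2\rho$. By Assumption 2.2(c), the conditional density $\varpi$ of $U_i$ has a logarithm that is Lipschitz on $[0,3\rho]$ with constant $\mathsf L=C\rho^{\beta-1}\ge1$. For $\Delta\le1$, therefore,
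$$P\{(1-\Delta)M_i\le U_i\le M_i\mid\cdot\}\le2\rho\Delta e^{2\mathsf L\rho\Delta}\varpi(M_i),\qquad P\{U_i>M_i\mid\cdot\}\ge\frac{\varpi(M_i)}{e\mathsf L}.$$
The events $\{U_i>M_i\}$ are disjoint. So $N(\Delta)=\#\{i\ne J:1-w_i\le\Delta\}$ satisfies
$$E[N(\Delta);M\le2\rho]\le CL\Delta e^{CL\Delta}.\tag{A.11}$$
In particular, $N(L^{-5/4})=0$ whp. We claim that, whp,
$$\sum_{i\ne J}\exp\{-L(1-w_i^\beta)-a_1L(1-w_i)^{2/3}\}\le e^{-L^{1/7}}.\tag{A.12}$$

Fix a small $\Delta_1>0$. On the event $N(L^{-5/4})=0$, the terms with $1-w_i\le\Delta_1$ sum to at most
$$\sum_\Delta N(\Delta)e^{-a_1L(\Delta/2)^{2/3}},$$
where $\Delta$ runs over the dyadic numbers in $[L^{-5/4},2\Delta_1]$. By (A.11), the expectation of this sum on $\{M\le2\rho\}$ is at most $e^{-aL^{1/6}}$ when $\Delta_1$ is small.

For the other terms, note that $Lw_i^\beta=U_i^\beta+w_i^\beta(L-M^\beta)\le q_i+o_P(L)$ uniformly in $i$. By (A.9) they sum to at most $n^{-a_1\Delta_1^{2/3}+o_P(1)}$. This proves (A.12).

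**Step three: a sieve function that isolates $Z_J$.** Put $\delta_n=e^{-L^{1/8}}$ if $d<L^3$, and $\delta_n=n^{-10}$ otherwise. We show that whp there is $f\in V_{c,d}$ with
$$f(Z_J)=1,\qquad\sum_{i\ne J}f(Z_i)^2\le\delta_n.\tag{A.13}$$
In each case we multiply a polynomial by $\omega$ and normalize. This costs only a power of $L$, since $\omega\le1$ and $\omega(X_J)\ge L^{-C}$ whp.

If $d\ge L^3$, use (A.2) with $R=M\lambda_+$ and one factor, with $v_1=1-L^{-5/4}$ and $d_1=d-1$. Its modulus is at least $1/2$ at $X_J$. At every other observation it is at most $\exp\{-ad\,L^{-5/8}/h(R)\}\le e^{-aL^{11/8}}$. This gives (A.13).

If $d<L^3$, take $\Phi_R$ from Lemma A.2 with parameters $\lambda',\kappa'$. Under (T1) or (T3), $R=M\lambda_+\le\lambda'\rho$ whp, and (A.12) gives (A.13).

Under (T2), Step one provides a constant $\Delta_2>0$ such that, whp, $M\xi(t)\le\lambda'\rho$ whenever $|t-t_J|\le\Delta_2$. Put
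$$F(t,x)=\exp\{-2L(t-t_J)^2/\Delta_2^2\}\,\Phi_{M\xi(t)}(x).$$
Then $|F(Z_J)|\ge L^{-C}$. Observations with $|t_i-t_J|>\Delta_2$ have $|F(Z_i)|\le n^{-2}$. The others are controlled by Lemma A.2 and (A.12).

It remains to replace $F$ by a polynomial in $t$. Let $t$ range over a fixed complex neighbourhood of $[0,1]$ on which $|\arg\xi|\le\pi/8$ and $|\xi|\asymp1$. Let $R=M\xi(t)$ and $|x|\le C\rho$. By (A.1),
$$g_{v_kR}(R)=\operatorname{arsinh}\big\{\sqrt{1-v_k^2}\big/(v_kh(R))\big\}$$
is analytic in $t$ and has modulus at most $C/h(\rho)$. The argument $u(x)/u(v_kR)$ is also analytic. It is bounded if $s=\infty$, and lies within $O(\rho^{-2})$ of $[-1,1]$ if $s<\infty$.

In both cases the $k$-th factor of (A.2) is at most $e^{Cd_k/h(\rho)}$. Since $\sum d_k\le CLh(\rho)$, we get $|F|\le n^C$. Now truncate the Chebyshev expansion of $F$ in $t$ at degree $c-1$. The result is still a polynomial of degree less than $d$ in $u(x)$. By Lemma B.2, its error at the observations is at most $n^Ce^{-ac}\le n^{-2}$, because $c/L\to\infty$. This proves (A.13).

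The squared distance from the $J$-th unit vector to the column space of $W$ is $1-H_{JJ}$. Put $\ell=\ell_{Z_J}$, so that $\ell(Z_j)=H_{Jj}$. Then (A.13) gives, whp,
$$1-H_{JJ}\le\delta_n,\qquad\sum_{j\ne J}\ell(Z_j)^2=H_{JJ}(1-H_{JJ})\le\delta_n.\tag{A.14}$$

**Step four: sums against the residuals.** Write $|f|_I^2=\sum_{j\in I}f(Z_j)^2$, and $|f|_n$ for $I=\{1,\dots,n\}$. We claim that whp, for all intervals $I$,
$$\Big|\sum_{j\in I}\ell(Z_j)\hat\epsilon_j\Big|\le\Lambda\big(|\ell|_I+\sqrt{\delta_n/n}\big),\tag{A.15}$$
with $\Lambda=L^C$ if $d<L^3$ and $\Lambda=n$ otherwise. Recall that $e_j=(m-f_n)(Z_j)$ satisfies $E|e|^2\le Cpn^{-2\kappa_0}$. In the second case, (A.15) follows from $|\hat\epsilon|\le|\epsilon|+|e|\le n$ whp.

Let $d<L^3$. Take a staircase with $(1-2\theta)\lambda(t)\rho\le K_k\le(1-\theta)\lambda(t)\rho$ for $t\in I_k$. Lemma A.3, applied with $\theta/2$, gives $|\psi_j|^2\le n^{1-\theta/3}$. Thus (A.4) holds, and $\hat\Pi\ge I/2$ whp by Lemma A.5. Consequently, every $f=\psi^\top\vartheta$ satisfies
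$$|\vartheta|^2\le2|f|_n^2/n.\tag{A.16}$$

For $t\in I_k$ and $|x|\le(1+\theta)\lambda(t)\rho$, (A.1) gives $g_{K_k}(x)\le C\sqrt\theta/h(\rho)$. Lemmas A.3 and A.1(2) therefore give
$$|\psi(t,x)|\le C_\theta p\exp\{(1+\theta)Q_{\lambda(t)}(x)+C\sqrt\theta\,d/h(\rho)\}.$$
Combining this with (A.9), we obtain, whp,
$$\sum_j\bar\psi_j^2\le n^{1+C\theta}\exp\{C\sqrt\theta\,d/h(\rho)\},\tag{A.17}$$
where $C$ does not depend on $\theta$.

Apply Lemma B.4 to the vectors $\psi(Z_j)$. Whp $\max_j|\epsilon_j|\le CL$, so by (A.17) all the log-determinants are at most $L^C$. Using (A.16), we get, simultaneously for all $f\in V_{c,d}$ and all intervals $I$,
$$\Big|\sum_{j\in I}f(Z_j)\epsilon_j\Big|\le L^C(|f|_I+|f|_n/n).$$
Taking $f$ to be the least squares fit to $\epsilon$ shows that $|H\epsilon|\le2L^C$. Hence $\hat\epsilon-\epsilon=(I-H)e-H\epsilon$ has norm at most $3L^C$ whp. Taking $f=\ell$, for which $|\ell|_n\le1$, proves (A.15).

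**Step five: the region misses $m(Z_J)$.** The normal equations give $H_{JJ}\hat\epsilon_J=-\sum_{j\ne J}\ell(Z_j)\hat\epsilon_j$. Removing $J$ from an interval leaves at most two intervals. So (A.14) and (A.15) give $|\hat\epsilon_J|\le C\Lambda\sqrt{\delta_n}$ whp. Since $\hat m(Z_J)-m(Z_J)=\epsilon_J-\hat\epsilon_J$, the first claims of the theorem follow.

For the aligned version, each index lies in at most $b+1$ blocks. Hence
$$\hat v(Z_J)^2\le\frac Cb\sum_i\Big(1\{J\in B_i\}\hat\epsilon_J^2+\Lambda^2|\ell|_{B_i\setminus\{J\}}^2+\Lambda^2\delta_n/n\Big)\le C\Lambda^2\delta_n.$$
For either version, $T^*$ is a Gaussian process of rank at most $p$. Its studentized supremum is thus bounded by a $\chi_p$ variable, and $\hat c_\alpha\le\sqrt{p/\alpha}$. The half-width of the aligned region at $Z_J$ is therefore at most $C\Lambda\sqrt{p\delta_n}=o(L^{-3})$ whp. By (A.10), $\mathrm{cov}_n\to0$.

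Finally, let $d=O(d^*)$, so that $d<L^3$ and $d/h(\rho)=O(L)$. The quantity $\hat v(Z_J)$ is the Euclidean norm of a vector of block sums. By (A.3), (A.16), (A.17) and the Cauchy–Schwarz inequality, freezing time changes that vector by one of squared norm at most
$$C(c^2Lb/n)^2\,|\hat\epsilon|^2\,n^{-1}\sum_j\bar\psi_j^2=O_P(c^4L^2n^{2\nu-1+C\sqrt\theta}).$$
For small $\theta$ this is $O_P(n^{-a})$. So the half-width at $Z_J$ is again $o_P(L^{-3})$, and $\mathrm{cov}_n\to0$. ∎

## Appendix B. Some auxiliary lemmas

**Lemma B.1.** Under Assumption 2.2(b), if $|\phi_i|\le K$, then for every index set $I$,
$$\operatorname{Var}\sum_{i\in I}\phi_i(X_i)\le CL\sum_{i\in I}E\phi_i(X_i)^2+K^2n^{-2}.$$

*Proof.* For $|i-j|\le CL$ use the Cauchy–Schwarz inequality. For larger lags the covariance is at most $4K^2$ times the mixing coefficient, and hence at most $K^2n^{-4}$. ∎

**Lemma B.2** (classical inequalities of Markov, Chebyshev and Bernstein). If $\deg P\le k$ and $I$ is an interval, then $\sup_I|P'|\le2k^2|I|^{-1}\sup_I|P|$. If $I\subset[0,1]$, then $\sup_{[0,1]}|P|\le(4/|I|)^k\sup_I|P|$. If $F$ is analytic and bounded by $K$ on a fixed complex neighbourhood of $[0,1]$, then its Chebyshev expansion truncated at degree $k$ has uniform error at most $CKe^{-ak}$ on $[0,1]$.

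**Lemma B.3** ([7, Corollary 2.1]). Let $\mathsf M$ be the supremum of the absolute value of a separable centred Gaussian process with unit variances, and suppose that $\mathsf M$ is finite. Then $\sup_yP(|\mathsf M-y|\le\delta)\le4\delta(E\mathsf M+1)$.

**Lemma B.4.** Let $\mathbf a_j\in\mathbb R^p$ be $\mathcal F_{j-1}$-measurable. For an interval $I$, put
$$S_I=\sum_{j\in I}\mathbf a_j\epsilon_j,\qquad A_I=n^{-1}\mathrm{Id}+\sum_{j\in I}(\epsilon_j^2+\sigma_j^2)\mathbf a_j\mathbf a_j^\top.$$
With probability at least $1-1/n$, all intervals satisfy $S_I^\top A_I^{-1}S_I\le\log\det(nA_I)+6L$.

*Proof.* We use the method of mixtures, as in [1], with the normalization of [4]. The inequality $e^{y-y^2/2}\le1+y+y^2/2$ holds for all real $y$. By successive conditioning it gives, for every $\vartheta$,
$$E\exp\{\vartheta^\top S_I-\tfrac12\vartheta^\top(A_I-n^{-1}\mathrm{Id})\vartheta\}\le1.$$
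Integrating over $\vartheta\sim N(0,n\,\mathrm{Id})$ yields $E[\det(nA_I)^{-1/2}\exp(\frac12S_I^\top A_I^{-1}S_I)]\le1$. Apply Markov's inequality and a union bound over at most $n^2$ intervals. ∎
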